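# A Square-Root Law for Unlabeled Data in Noise-adaptive Query Synthesis under the Tsybakov Noise Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many unlabeled examples an active learner needs if it may synthesize its own queries but knows only that the data distribution is isotropic log-concave. For homogeneous linear separators under the Tsybakov noise condition (TNC) with parameter $\alpha$, Wang and Singh (2016) obtain excess risk $\widetilde O((d/T)^{1/2\alpha})$ from $T$ labels. Up to factors polynomial in $d$ and $\log T$, selective sampling needs $T^{(1+\alpha)/2\alpha}$ unlabeled examples to reach this rate. We give a noise-adaptive query synthesis algorithm that needs only $\sqrt T$.

We also prove that $\sqrt T$ examples are necessary, for every $\alpha\in(0,1)$ and under three standard forms of TNC, already in dimension polylogarithmic in $T$. The proof constructs a log-concave distribution with a region of noticeable mass that cannot be located without sampling near it. If the Bayes classifier is linear only on the support of the data, the optimal exponent changes from $1/2$ to $\min\{1,1/2\alpha\}$. If it is not assumed linear, the exponent is $\min\{3/2,(1+\alpha)/2\alpha\}$.

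## 1 Introduction

Active learning saves labels by spending unlabeled data. A margin-based learner requests labels only in a thin band around its current hyperplane and discards the other examples. Wang and Singh (2016) showed that this method adapts to unknown Tsybakov noise under every isotropic log-concave distribution. As the band shrinks, however, almost all of the data are discarded.

Membership query synthesis appears to remove this cost, because the learner can create points in the band. Indeed, Proposition 1 of Wang and Singh shows that synthesis is at least as powerful as selective sampling. That proposition fixes the data distribution, and its proof samples from it. Their log-concave upper bound, in contrast, does not require the distribution to be known. We ask how much of the unlabeled data synthesis can replace in this second setting.

We allow $T$ synthesized queries and $U$ unlabeled examples, and prove upper and lower bounds that match up to factors polynomial in $d$ and $\log(TU)$.

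| Bayes classifier is linear | Minimax excess risk | $U$ needed for the rate $T^{-1/2\alpha}$ |
|---|---|---|
| everywhere | $T^{-1/2\alpha}+U^{-1/\alpha}$ | $T^{1/2}$ |
| almost surely | $T^{-1/2\alpha}+U^{-\max\{1/2\alpha,\,1\}}$ | $T^{\min\{1,\,1/2\alpha\}}$ |
| not assumed | $T^{-1/2\alpha}+U^{-\max\{1/3\alpha,\,1/(1+\alpha)\}}$ | $T^{\min\{3/2,\,(1+\alpha)/2\alpha\}}$ |

The first row is the model of Wang and Singh, and its threshold does not depend on the noise level. At $\alpha=1/5$, for example, selective sampling needs $T^3$ examples and synthesis needs $\sqrt T$. With no examples at all, even $\exp(cd^{1/6})$ queries leave constant excess risk. Pure synthesis is therefore much weaker than selective sampling once the log-concave distribution is unknown.

## 2 Related work

Margin-based active learning is due to Balcan, Broder and Zhang (2007). Balcan and Long (2013) and Zhang and Chaudhuri (2014) proved label bounds under log-concave distributions, Wang and Singh (2016) gave the noise-adaptive margin-based analysis, and Zhang and Li (2021) studied efficient algorithms. These methods label only sampled points, each at most once, so they need as many examples as a passive learner. We use their bands. Our stopping rule uses sets of near-minimizers, as in Koltchinskii (2010) and Hanneke (2011). Hanneke and Yang (2015) remove noise by labeling nearly identical points, with no limit on unlabeled data.

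For query synthesis, Castro and Nowak (2008) and Chen, Hassani and Karbasi (2017) locate a boundary under pointwise noise assumptions. Diakonikolas, Kane and Ma (2024) work with a known Gaussian distribution. Hopkins et al. (2020) handle arbitrary distributions without noise by inferring the labels of a full passive sample. Wang and Dughmi (2026) note that some access to an arbitrary distribution is needed. Sharma (2026) studies the converse of our question, namely when unlabeled data can replace synthesis. We know of no earlier bounds that determine the unlabeled cost of synthesis under TNC.

Baum and Lang (1992) observed that labelers can fail on synthesized points, which motivated the local queries of Awasthi, Feldman and Kanade (2013). Angluin and Kharitonov (1995) used digital signatures to make membership queries useless in distribution-free learning. Our main lower bound borrows their idea. Here the signed examples must form a log-concave distribution, and forgery must be impossible even with unlimited computation.

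## 3 Problem setup and notations

The data distribution $P$ is an unknown isotropic log-concave distribution on $\mathbb R^d$, $d\ge2$. Labels lie in $\{\pm1\}$, and $g(x)=\mathbb E[Y\mid X=x]$. A unit vector $w$ denotes the classifier $\mathrm{sgn}(w\cdot x)$. We write $\theta(u,v)$ for the angle between two classifiers, $\mathrm{dis}(u,v)$ for the set where they disagree, and $B(w,\beta)=\{v:\theta(v,w)\le\beta\}$.

Let $w^*$ be the best linear classifier and put $g^*(x)=g(x)\,\mathrm{sgn}(w^*\cdot x)$. The excess risk under a distribution $\nu$ is
$$\mathcal E_\nu(w)=\int_{\mathrm{dis}(w,w^*)}g^*\,d\nu,\qquad \mathcal E=\mathcal E_P .$$
The letters $c,C$ denote positive absolute constants that may change between lines. The notation $\widetilde O$ hides dependence on $\alpha,\mu$ and powers of $\log(2TU)$.

**Tsybakov noise condition.** Fix $\alpha\in(0,1)$ and put $\kappa=\alpha/(1-\alpha)$. Our main assumption is that of Wang and Singh:
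$$\mathcal E(w)\ge\mu\,\theta(w,w^*)^{1+\kappa}\quad\text{for all }w.\tag{1}$$
We also consider the classical form (Tsybakov 2004) and the pointwise form from Wang and Singh's lower bound:
$$P\big(|g(X)|<\mu u^\kappa\big)\le u\quad\text{for all }u>0,\tag{2}$$
$$|g(x)|\ge\mu\,|\pi/2-\theta(x,w^*)|^\kappa\quad\text{for all }x\ne0.\tag{3}$$

**The Bayes classifier.** Let $\mathcal P_3$ be the class of pairs $(P,g)$ satisfying (1). Its subclass $\mathcal P_2$ requires $g(x)(w^*\cdot x)\ge0$ for $P$-almost every $x$. The subclass $\mathcal P_1$ requires this for every $x$. The corresponding exponents are
$$\rho_1=\frac1\alpha,\qquad \rho_2=\max\Big\{\frac1{2\alpha},1\Big\},\qquad \rho_3=\max\Big\{\frac1{3\alpha},\frac1{1+\alpha}\Big\}.$$

**Query synthesis with unlabeled data.** A $(T,U)$-algorithm receives $U$ independent examples from $P$. It then queries at most $T$ adaptively chosen points of $\mathbb R^d$ and outputs a classifier $\widehat w$. As in Wang and Singh, each query at $x$ returns a fresh label with mean $g(x)$.

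**Stream-based selective sampling.** A selective sampler may label only the examples it receives, each at most once. It is subject to the usual passive lower bound, which we recall in Appendix C.

**Proposition 1.** *For sufficiently small $\mu$, every selective sampler that sees $U$ examples has worst-case expected excess risk $\Omega(U^{-1/(1+\alpha)})$ over $\mathcal P_1$.*

## 4 Noise-adaptive upper bounds

**Theorem 1.** *Fix $j\in\{1,2,3\}$ and $\delta\in(0,1)$, and put $D=d+\log(1/\delta)$. There is a $(T,U)$-algorithm, depending on neither $\alpha$ nor $\mu$, such that on every instance in $\mathcal P_j$, with probability at least $1-\delta$,*
$$\mathcal E(\widehat w)=\widetilde O\Big(\Big(\frac DT\Big)^{1/2\alpha}+\Big(\frac{dD}U\Big)^{\rho_j}\Big).$$

For $j=1$ and constant $\delta$, the rate of Wang and Singh is thus attained with $\widetilde O(d^{3/2}\sqrt T)$ examples.

### 4.1 The algorithm

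The algorithm collects examples from a band of fixed half-width $\tau$ and squeezes them into the thinner band of half-width $b$ where it needs labels. For $z\perp w$, define
$$\Phi(sw+z)=\frac b\tau\,sw+\frac z{1-9\tau}.$$
The slight expansion of $z$ ensures that the squeezed points cover every part of the thin band, including rare parts.

Let $C_0$, and then $C_1$, be sufficiently large constants. Set
$$L=\lceil\log_2(2TU)\rceil,\quad E=L^2,\quad n=\lfloor T/E\rfloor,\quad N=\lfloor U/E\rfloor,$$
$$\gamma=C_1\sqrt{DL/n},\qquad \omega=C_0\,dDL/N.$$
We assume $n\ge1$ and $\omega\le1$, since Theorem 1 is otherwise trivial. Take $\tau=1/(9d)$ if $j=1$, and $\tau=\omega^{1/j}/(9d)$ otherwise.

> **Algorithm 1: margin-based learning from squeezed examples**
>
> Start from any unit vector $\widehat w_0$. For $k=1,\dots,E$:
>
> 1. Set $w=\widehat w_{k-1}$, $\beta=2^{1-k}\pi$, $b=C_0L\beta$ and $\zeta=\omega/(d\max\{\beta,\tau\})$. Put $\chi=\zeta$ if $j\le2$, and $\chi=\sqrt\zeta$ if $j=3$.
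> 2. Draw $N$ new examples and keep those with $|w\cdot x|\le\max\{b,\tau\}$. If $b<\tau$, apply $\Phi$ to them. Call the resulting points *seeds*. If there are none, output $w$.
> 3. Query $n$ seeds chosen uniformly with replacement. Let $\widehat w_k$ minimize the empirical error over $B(w,\beta)$.
> 4. Let $V_k$ contain the members of $B(w,\beta)$ whose empirical error is within $\Gamma$ of the minimum. Here $\Gamma=2\gamma$ if $j=1$, and $\Gamma=2\gamma+C_1\chi$ otherwise.
> 5. If $V_k\not\subseteq B(\widehat w_k,\beta/2)$, stop and output $\widehat w_k$.
>
> If no round stops, output $\widehat w_E$.

### 4.2 Proof sketch of Theorem 1

The complete proof is in Appendix A. Write $P_b$ for $P$ conditioned on $|w\cdot x|\le b$. The first lemma compares the squeezed examples with real ones.

**Lemma 1.** *Let $0<b<\tau\le1/(9d)$, and let $\nu$ be the image of $P_\tau$ under $\Phi$. Then $\nu(A)\ge e^{-C\tau d}P_b(A)$ for every Borel set $A$.*

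In $\mathcal P_1$ the integrand $g^*$ is nonnegative, so a constant factor in Lemma 1 is harmless and $\tau$ can be of order $1/d$. In the other classes the surplus mass of $\nu$ can mislead the learner. There we balance a bias of order $\tau d$ against the sampling error of the seeds.

**Lemma 2.** *Suppose $w^*\in B(w,\beta)$ at the start of round $k$. With conditional probability at least $1-\delta/E$, we have $w^*\in V_k$ and $\mathcal E(v)\le CL\beta(\gamma+\chi)$ for all $v\in V_k$.*

When the algorithm stops, $V_k$ contains a classifier at angle more than $\beta/4$ from $w^*$. Lemma 2 and condition (1) then force $\beta$ to be small.

### 4.3 Extension to the classical and pointwise conditions

Under (2) or (3), the dependence on $U$ takes a different form.

**Theorem 2.** *Suppose $g(x)(w^*\cdot x)\ge0$ everywhere, condition (2) holds, and $U\ge CdDL^4$. With probability at least $1-\delta$, Algorithm 1 with $j=1$ satisfies*
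$$\mathcal E(\widehat w)=\widetilde O\Big(\Big(\frac DT\Big)^{(1-\alpha)/2\alpha}\Big(\sqrt{\frac DT}+\frac{dD}U\Big)\Big).$$
*Under (3) in place of (2), the same bound holds with an extra factor $d^{3/2}$.*

## 5 Lower bounds

The next two theorems show that every exponent of $T$ and $U$ above is optimal. The positive constants $\mu_\alpha,c_\alpha$ depend only on $\alpha$, and we assume $\mu\le\mu_\alpha$ and $T,U\ge1$.

**Theorem 3.** *Let $j\in\{1,2,3\}$ and $d\ge4$. If $j=1$, assume also $d\ge C\log^6(2TU)$. For every $(T,U)$-algorithm there is an instance in $\mathcal P_j$ on which, with probability at least $1/5$,*
$$\mathcal E(\widehat w)\ge c_\alpha\big(T^{-1/2\alpha}+U^{-\rho_j}\big).$$

**Theorem 4.** *Let $d\ge C\log^6(2TU)$. For every $(T,U)$-algorithm there is an instance in $\mathcal P_1$, satisfying both (2) and (3), on which, with probability at least $1/5$,*
$$\mathcal E(\widehat w)\ge c_\alpha\,T^{-(1-\alpha)/2\alpha}\big(T^{-1/2}+U^{-1}\big).$$

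Comparing these bounds with Theorem 1 gives the thresholds.

**Corollary 1.** *Let $T\to\infty$ with $\log^7T\le d\le T^{o(1)}$ and $U=\lceil T^u\rceil$. Excess risk $T^{-1/2\alpha+o(1)}$ is attainable over $\mathcal P_j$ with probability $0.9$ if and only if $u\ge1/(2\alpha\rho_j)$. For $j=1$ the threshold is $1/2$, even if (2) and (3) are also assumed.*

Taking $j=U=1$ in Theorem 3 gives the claim in the introduction about synthesis without examples.

### 5.1 Proof sketch of Theorems 3 and 4

The complete proofs are in Appendix B. Write $x=(s,a,x')$ with $s,a\in\mathbb R$. We make the learner choose between $w_\pm\propto(1,\mp t,0,\dots,0)$, which disagree on the wedge $\Delta=\{|s|<t|a|\}$. For $G:\mathbb R^{d-2}\to[-1,1]$, define
$$g_G(x)=\begin{cases}G(x')\,\mathrm{sgn}(w_+\cdot x),&x\in\Delta,\\ \mathrm{sgn}(s),&x\notin\Delta.\end{cases}$$

For $r\le1$, call an isotropic log-concave distribution *$r$-flat* if two conditions hold. First, $a$ is uniform on $[-\sqrt3,\sqrt3]$ and independent of $(s,x')$. Second, the density $f_0(s,x')$ of $(s,x')$ is even in $s$ and constant in $s$ for $|s|\le r$.

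**Lemma 3.** *There is an absolute $c_0\in(0,1/2]$ with the following property. Suppose $P$ is $r$-flat, $t\le c_0r$, $G\ge-1/2$, and $\mathbb E[G(x')\mid s=0]\ge h>0$. Then for labels $g_G$ and $w^*=w_+$,*
$$\mathcal E(w)\ge c\,h\,\theta(w,w^*)\quad\text{for all }w.$$
*If also $t^\kappa\le h$, then (1) holds with $\mu=\mu_\alpha$. The same conclusions hold for $w^*=w_-$ if $-G$ satisfies the assumptions.*

For $\mathcal P_2$ and $\mathcal P_3$ we fix one label function and use two nearby data distributions that favor opposite classifiers. Queries then carry no information.

For $\mathcal P_1$ the label function determines $w^*$, so the informative points have to be hidden instead. The next lemma does this.

**Lemma 4.** *Let $m\ge C\log^6(2TU)$. There is a random pair $(Q,S)$, where $Q$ is an isotropic log-concave distribution on $\mathbb R^m$ and $Q(S)\ge c/U$, with the following property. Any randomized procedure that sees $U$ independent draws from $Q$ and then lists $T$ points lists a point of $S$ with probability at most $1/10$.*

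A draw from $Q$ is essentially a pair $(y,\xi(y)+\text{noise})$, where $\xi$ is a random smooth vector field that acts as a signature. The curvature of $\xi$ is small enough to preserve log-concavity, yet its values at typical points are almost independent. The set $S$ consists of correctly signed points whose signature has an unusually large first coordinate. Close to an observed example, that coordinate is too small. Farther away, the learner has to guess the whole signature.

## 6 Discussion and remarks

**Comparison with selective sampling.** Selective sampling cannot distinguish $\mathcal P_1$ from $\mathcal P_2$, and the optimal exponent of $T$ is the same in all three classes. The unlabeled cost of synthesis separates them. In $\mathcal P_3$ with $\alpha\ge1/2$, Theorem 3 has the same exponent as Proposition 1, so synthesis does not improve on the passive exponent.

**The role of dimension.** The lower bound for $\mathcal P_1$ needs $d$ to grow. For fixed $d$, every isotropic log-concave density is at most $C_de^{-c_d\|x\|}$. Querying from this envelope, restricted to the band, replaces Lemma 1 without any examples, at the cost of a factor depending on $d$.

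**Future work.** Our bounds do not determine the power of $d$ in the unlabeled cost, or the smallest dimension at which the square-root law begins. Algorithm 1 also minimizes empirical 0/1 error, so we make no claim of computational efficiency.

## Appendix A. Proofs of Theorems 1 and 2

We use four facts about an isotropic log-concave density $f$ on $\mathbb R^d$ and unit vectors $u,v$.

- **(F1)** $\sup f\le2^{2d+4}f(0)$. For $\|p\|\le1/9$, we have $2^{-9d\|p\|}\le f(p)/f(0)\le2^{9d\|p\|}$.
- **(F2)** The density of $u\cdot X$ is isotropic log-concave, at most $1$ everywhere, and at least $1/8$ at zero. Also $P(|u\cdot X|>b)\le e^{1-b}$.
- **(F3)** $c\,\theta(u,v)\le P(\mathrm{dis}(u,v))\le C\,\theta(u,v)$.
- **(F4)** If $\theta(u,v)\le\beta\le\pi$ and $b\ge C\beta$, then $P(\mathrm{dis}(u,v)\cap\{|u\cdot x|>b\})\le C\beta e^{-cb/\beta}$.

The first two are from Lovász and Vempala (2007, Section 5). The lower bound in (F3), and (F4) for $\beta<\pi/2$, are from Balcan and Long (2013, Lemma 3 and Theorem 21). The rest of (F4) follows from (F2), and the upper bound in (F3) follows from (F2) and (F4).

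By (F1) and log-concavity, for all $x$, all $\lambda\in[0,1]$ and all $\|p\|\le1/9$,
$$f((1-\lambda)x+\lambda p)\ge f(x)^{1-\lambda}f(p)^\lambda\ge e^{-C\lambda d}f(x).\tag{4}$$
Also, (F1) and (F2) give $c\min\{b,1\}\le P(|u\cdot X|\le b)\le2b$.

**Proof of Lemma 1.** Put $\lambda=9\tau$ and take $x=sw+z$ with $|s|\le b$. Then
$$\Phi^{-1}(x)=(1-\lambda)x+\lambda p,\qquad \lambda p=(\tau/b-1+\lambda)sw.$$
Here $\|\lambda p\|\le\tau$, so $\|p\|\le1/9$. By (4), the density of $\nu$ at $x$ satisfies
$$\frac{\tau(1-\lambda)^{d-1}f(\Phi^{-1}x)}{b\,P(|w\cdot X|\le\tau)}\ge\frac{\tau\,e^{-C\tau d}f(x)}{b\,P(|w\cdot X|\le\tau)}.$$
Finally, (F1) in dimension one gives $P(|w\cdot X|\le\tau)/\tau\le2^{18\tau}P(|w\cdot X|\le b)/b$. ∎

**Proof of Lemma 2.** Let $\nu$ be the law of a seed. If $b\ge\tau$, then $\nu=P_b$. If $b<\tau$ and $j\ge2$, our parameters give $\tau d\le\chi$. Lemma 1 therefore yields
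$$P_b\le C\nu\quad\text{for all }j,\qquad \mathrm{TV}(\nu,P_b)\le C\chi\quad\text{for }j=2,3.\tag{5}$$

The expected number of seeds is at least $cN\max\{\beta,\tau\}$, and $N\tau\ge C_0DL/9$. By a Chernoff bound, the number $m$ of seeds satisfies $DL/m\le C\zeta$ except with probability $\delta/3E$. Let $\widehat\nu$ be their empirical distribution.

Consider the sets $\mathrm{dis}(v,w^*)\cap\{\pm g^*\ge u\}$, for all $v$ and $u>0$, together with $\{g^*<0\}$. This class has VC dimension $O(d)$. By the VC inequality and its relative form, except with probability $\delta/3E$, all its members satisfy
$$\nu(A)\le2\widehat\nu(A)+C\zeta,\quad \widehat\nu(A)\le2\nu(A)+C\zeta,\quad |\nu(A)-\widehat\nu(A)|\le C\sqrt\zeta.\tag{6}$$
Given the seeds, the labeled queries are i.i.d. So, except with probability $\delta/3E$, the empirical errors satisfy
$$|\widehat{\mathrm{err}}(v)-\widehat{\mathrm{err}}(w^*)-\mathcal E_{\widehat\nu}(v)|\le2\gamma\quad\text{for all }v.\tag{7}$$

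Fix $v\in B(w,\beta)$. Since $\mathrm{dis}(v,w^*)\subseteq\mathrm{dis}(v,w)\cup\mathrm{dis}(w,w^*)$, fact (F4) gives
$$P\big(\mathrm{dis}(v,w^*)\cap\{|w\cdot x|>b\}\big)\le\beta/(TU).\tag{8}$$
We claim that, with constants independent of $C_1$,
$$\mathcal E_{\widehat\nu}(v)\ge-C\chi\,\mathbf 1\{j\ge2\},\qquad \mathcal E_{P_b}(v)\le C\max\{\mathcal E_{\widehat\nu}(v),0\}+C\chi.\tag{9}$$

For $j=1$, we have $\widehat\nu(g^*<0)=0$ almost surely. For $j=2$, (5) and (6) give $\widehat\nu(g^*<0)\le C\chi$. This proves the first inequality in both cases. Integrating the first inequality of (6) over $u\in(0,1]$ gives
$$\int_{\mathrm{dis}(v,w^*)}\max\{g^*,0\}\,d\nu\le2\mathcal E_{\widehat\nu}(v)+2\widehat\nu(g^*<0)+C\zeta.$$
The second inequality of (9) now follows from $P_b\le C\nu$.

For $j=3$, (5) and the last inequality of (6) give $|\mathcal E_{\widehat\nu}(v)-\mathcal E_{P_b}(v)|\le C\chi$. Moreover $\mathcal E(v)\ge0$ and the band has mass at least $c\beta$. So (8) gives $\mathcal E_{P_b}(v)\ge-C/U\ge-C\chi$, and (9) follows.

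The first part of (9), applied to $\widehat w_k$, and (7) show that $w^*\in V_k$. For $v\in V_k$, (7) gives $\mathcal E_{\widehat\nu}(v)\le\Gamma+2\gamma$. Hence (8) and (9) yield
$$\mathcal E(v)\le Cb(\gamma+\chi)+\beta/(TU)\le CL\beta(\gamma+\chi).\qquad∎$$

**Proof of Theorem 1.** Initially $B(w,\beta)$ contains every classifier. If a round does not stop, then $w^*\in V_k\subseteq B(\widehat w_k,\beta/2)$. So with probability at least $1-\delta$, Lemma 2 applies in every executed round. If no round stops, then $\mathcal E(\widehat w)\le C2^{-E}=O(T^{-1/2\alpha})$.

Otherwise, in the stopping round some $v\in V_k$ has $\theta(v,w^*)>\beta/4$. By (1) and Lemma 2,
$$\beta^\kappa=\widetilde O(\gamma+\chi),\qquad \mathcal E(\widehat w)=\widetilde O(\beta(\gamma+\chi))=\widetilde O\big((\gamma+\chi)^{1/\alpha}\big).$$
If $\chi\le\gamma$, we are done. If $\chi>\gamma$, then $\chi\le9\omega^{1/j}$ gives the bound $\widetilde O(\omega^{1/j\alpha})$.

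The remaining bounds for $\chi>\gamma$ come from $\zeta\le\omega/\beta$. For $j=2$, it gives $\beta\chi\le\omega$. For $j=3$, it gives $\beta^{1+2\kappa}=\widetilde O(\omega)$, and so $\beta\chi\le\sqrt{\omega\beta}=\widetilde O(\omega^{1/(1+\alpha)})$. In each case the better bound is $\widetilde O(\omega^{\rho_j})$. ∎

**Proof of Theorem 2.** For $j=1$, the proof of Lemma 2 did not use (1). As above, it suffices to treat a stopping round with $v\in V_k$ and $\theta(v,w^*)>\beta/4$.

By (F3), $P(\mathrm{dis}(v,w^*))\ge3u$ with $u=c\beta$. Put $A=\mathrm{dis}(v,w^*)\cap\{g^*\ge\mu u^\kappa\}$. By (2) and (8), the part of $A$ in the band has $P$-mass at least $u$. So $\nu(A)\ge c/L$ by (5).

The assumption on $U$ makes $\zeta\le9\omega$ a sufficiently small multiple of $1/L$. Thus (6) gives $\widehat\nu(A)\ge c/L$, and
$$4\gamma\ge\mathcal E_{\widehat\nu}(v)\ge c\mu u^\kappa/L.$$
Hence $\beta\le C(CL\gamma/\mu)^{1/\kappa}$. Substituting this into $\mathcal E(\widehat w)\le CL\beta(\gamma+9\omega)$ proves the first claim. The second follows from Proposition 2 in Appendix C. ∎

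## Appendix B. Proofs of Theorems 3 and 4

We use the following form of Le Cam's method. Take two instances, or two mixtures of instances, that satisfy Lemma 3 with targets $w_+$ and $w_-$. Suppose the two laws of $\widehat w$ are within total variation $3/5$. Every classifier is at angle at least $\arctan t$ from one of the targets. So on some instance,
$$\Pr\big(\mathcal E(\widehat w)\ge c\,h\,t\big)\ge1/5.\tag{10}$$
Since $\mathcal P_1\subseteq\mathcal P_2\subseteq\mathcal P_3$, we may prove the two terms of Theorem 3 separately, the first within $\mathcal P_1$.

**The term in $T$.** Let $P$ be uniform on $[-\sqrt3,\sqrt3]^d$. Take $G\equiv\pm h$ with $h=1/(4\sqrt T)$, and $t=c_0h^{1/\kappa}$. Each query contributes KL divergence at most $h\ln\frac{1+h}{1-h}\le3h^2$. By the chain rule and Pinsker's inequality, the outputs are within total variation $\sqrt{3/32}<1/3$. Then (10) gives excess risk $c_\alpha T^{-1/2\alpha}$. This step is the standard argument of Castro and Nowak (2008).

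**The class $\mathcal P_1$.** Draw $(Q,S)$ from Lemma 4 with $m=d-2$. Let $(s,a)$ be uniform on $[-\sqrt3,\sqrt3]^2$, and independently let $x'\sim Q$. This distribution is $1$-flat. With the same $h=1/(4\sqrt T)$, use
$$G=\pm\big(h+(1-h)\mathbf 1_S\big).$$
The classifier $w_\pm$ is then Bayes optimal everywhere. Lemma 3 applies with $h'=\max\{h,c/U\}$ in place of $h$.

Compare each run with a reference run that uses the same examples but the labels from $G\equiv\pm h$. A reference run can be simulated from the draws of $Q$ alone. By Lemma 4, it queries a point with $x'\in S$ with probability at most $1/10$. The real and reference runs can be coupled to agree until that happens.

The two reference outputs are within total variation $1/3$, as above. So the two real outputs, averaged over $(Q,S)$, are within $1/3+2/10<3/5$. By (10), the excess risk is at least $ch't$ with probability at least $1/5$ on some instance.

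For Theorem 3, take $t=c_0(h')^{1/\kappa}$. Then (1) holds and $h't\ge c_\alpha U^{-1/\alpha}$.

For Theorem 4, take $t=c_0h^{1/\kappa}$. Then (1) holds and $h't$ has the stated order. Outside $\Delta$ we have $|g|=1$. Inside $\Delta$ we have $|g|\ge h$ and
$$|\pi/2-\theta(x,w_\pm)|\le\theta(w_+,w_-)\le2t\le h^{1/\kappa}.$$
This gives (3) with $\mu=(2/\pi)^\kappa$. Since $P(\Delta)=t/2\le h^{1/\kappa}$, condition (2) holds with $\mu=1$.

**The classes $\mathcal P_2$ and $\mathcal P_3$.** Let $y\in\mathbb R^2$ be the first two coordinates of $x'$. Take $a$ and the remaining coordinates of $x'$ independent and uniform on $[-\sqrt3,\sqrt3]$. Put $\|y\|_+=\|y\|_\infty$ and $\|y\|_-=\|y\|_1/\sqrt2$. Rotation by $\pi/4$ exchanges these two norms. For $h\le1/4$ and $r=\max\{h,h^{1/\kappa}\}$, we define two laws $P_\pm$ of $(s,y)$ and a single function $G$.

For $j=2$, let $P_\pm$ be uniform on the convex set
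$$|s|\le1,\qquad \|y\|_\pm+h\max\{1,|s|/r\}\le3,\qquad \|y\|_\mp+h\max\{2,|s|/r\}\le3.$$
For $|s|\le r$, its slice is the fixed octagon $O_\pm=\{\|y\|_\pm\le3-h,\ \|y\|_\mp\le3-2h\}$. Take $G=\frac12(\mathbf 1_{O_+}-\mathbf 1_{O_-})$, so that $\pm G\ge0$ on $O_\pm$. The set $O_+\setminus O_-$ contains $(3-2h,3-h]\times[-\frac12,\frac12]$. By symmetry, $\mathbb E_\pm[\pm G\mid s=0]\ge ch$. The two slices differ in area $O(h)$ when $|s|\le2r$ and coincide otherwise. Thus $\mathrm{TV}(P_+,P_-)\le Crh$.

For $j=3$, let $P_\pm$ have density proportional to
$$\exp\big(-h\max\{1+\|y\|_\pm,\ |s|/r\}\big)\quad\text{on }\{|s|\le1,\ \|y\|_2\le1\}.$$
Take $G=\frac12\mathrm{sgn}(\|y\|_--\|y\|_+)$ and write $f_\pm=e^{-h\|y\|_\pm}$. Rotation gives, over the unit disc,
$$\int\pm Gf_\pm=\tfrac14\int|f_+-f_-|\ge ch.$$
So again $\mathbb E_\pm[\pm G\mid s=0]\ge ch$. The two densities have the same normalizing constant and are bounded below. They differ by $O(h)$, and only where $|s|\le2r$. Thus $\mathrm{KL}(P_+\|P_-)\le Crh^2$.

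In both cases the laws are log-concave and invariant under sign changes and the swap of $y_1,y_2$. They are also rotations of each other in $y$. So they are centered and share a covariance $\mathrm{diag}(\sigma_1^2,\sigma_2^2,\sigma_2^2)$ with $\sigma_1\le1$. One common rescaling, applied also to the argument of $G$, makes both isotropic and $r$-flat.

Take $t=c_0(ch)^{1/\kappa}$. By Lemma 3, $(P_\pm,g_G)$ satisfies (1) with target $w_\pm$. For $j=2$ it belongs to $\mathcal P_2$, because $\Delta$ meets the support only where $|s|\le r$.

Choose $h$ so that $Urh^{j-1}$ is a sufficiently small constant. The unlabeled samples are then within total variation $3/5$. The label function is the same in both instances, so the outputs are equally close, however many queries are made. Since
$$rh=\max\{h^2,h^{1/\alpha}\},\qquad rh^2=\max\{h^3,h^{(1+\alpha)/\alpha}\},$$
we have $ht\ge c_\alpha U^{-\rho_j}$. Now apply (10). ∎

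### B.1 Proofs of the technical lemmas in Section 5.1

**Proof of Lemma 3.** The case of $w_-$ follows by reflecting $a$, so let $w^*=w_+$ and $\theta=\theta(w,w^*)$. Since $g^*=1$ almost everywhere outside $\Delta$, (F3) gives $\mathcal E(w)\ge c\theta-Ct$. Hence there is a constant $C_2$ such that
$$\mathcal E(w)\ge c\theta\quad\text{whenever }\theta\ge C_2t.\tag{11}$$

Now suppose $\theta<C_2t$. For small $c_0$ we can write $w\propto(1,-u,-w')$ with $|u-t|+\|w'\|$ comparable to $\theta$. In particular $|u|\le Ct$. Denote its excess risk by $\mathcal E(u,w')$. For fixed $(a,x')$, put $\psi(s)=g_G(s,a,x')f_0(s,x')$. Then
$$\mathcal E(u,w')=\mathbb E_a\int\!\!\int_{ta}^{ua+w'\cdot x'}\psi(s)\,ds\,dx'.$$
The map $(s,a)\mapsto(-s,-a)$ preserves $P$ and negates $g_G$. Therefore
$$\mathcal E(u,w')=\mathcal E(u,0)+\frac12\,\mathbb E_a\int\!\!\int_0^{|w'\cdot x'|}\big[\psi(ua+v)-\psi(ua-v)\big]\,dv\,dx'.\tag{12}$$

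The bracket is nonnegative. Indeed, if $v\le|ua|+t|a|$, both arguments lie in $[-r,r]$ for small $c_0$. There $f_0$ is constant in $s$ and $g_G$ is nondecreasing in $s$. For larger $v$, the function $g_G$ equals $1$ at the first argument and $-1$ at the second.

On $|s|\le r$, the conditional mean of $g^*$ given $(s,a)$ is at least $h$. So (F3) gives
$$\mathcal E(u,w')\ge\mathcal E(u,0)\ge ch|u-t|.\tag{13}$$

Next take $u=t$ in (12). The bracket is then the sum of $g^*f_0$ at $ta+v$ and $ta-v$. At most one of these points lies in $\Delta$. If one does, both have $|s|\le r$, and the two values of $g^*$ sum to at least $1/2$. In all cases the bracket is at least a quarter of the sum of the two densities. So $\mathcal E(t,w')$ is at least a quarter of the disagreement probability, and hence at least $c\|w'\|$. Using (F3) again,
$$\mathcal E(u,w')\ge c\|w'\|-C|u-t|.\tag{14}$$

Use (14) if $|u-t|$ is at most a small constant times $\|w'\|$, and use (13) otherwise. This gives $\mathcal E(w)\ge ch\theta$. If $t^\kappa\le h$, then $h\ge(\theta/C_2)^\kappa$ in the present range. Together with (11), this proves both claims. ∎

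**Proof of Lemma 4.** Notation introduced in this proof is local to it. Set
$$\ell=\lceil C_4\log(2TU)\rceil,\qquad n=C_3\ell^6.$$
The integer $C_3$ is fixed in Step 1, and $C_4$ is then taken large. This makes every quantity of the form $(TU\ell)^{O(1)}e^{-c\ell}$ as small as we need. It suffices to treat $m=n+\ell$, since further coordinates can be independent Gaussians on which $S$ does not depend.

*Construction.* Let $\xi:\mathbb R^n\to\mathbb R^\ell$ have independent coordinates, each a smooth centered Gaussian field with covariance
$$K(y,y')=\exp\big(-\ell\|y-y'\|^2/2n\big).$$
Define $R$ by $\Pr(|N(0,1)|>R)=1/(100U)$, so that $2\le R\le\sqrt\ell$. Put $\varrho=1/R$ and $\Lambda=2\ell R$.

Let $Y$ be a standard Gaussian vector in $\mathbb R^n$ conditioned on $\|Y\|\le2\sqrt n$. Let $Z\in\mathbb R^\ell$ have density proportional to $e^{-\Lambda\|z\|}$. Take $\xi,Y,Z$ independent. Let $\widetilde Q$ be the law of $(Y,\xi(Y)+Z)$ given $\xi$, and put
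$$S=\{(y,z):\ \xi_1(y)\ge R+4\varrho,\ \ \|z-\xi(y)\|\le\varrho\}.$$
For an independent copy $Y'$ of $Y$, the lower tail of the chi-square distribution gives
$$\Pr(\|Y-Y'\|^2<n)\le2e^{-n/16}.\tag{15}$$

*Step 1: $\widetilde Q$ is log-concave with probability at least $0.99$.* For $\|y\|\le2\sqrt n$ and unit vectors $u\in\mathbb R^n$, $v\in\mathbb R^\ell$, put
$$W(y,u,v)=(n/\ell)\,\partial_u^2\langle v,\xi(y)\rangle.$$
With $\vartheta\sim N(0,I_n)$, this Gaussian process has covariance
$$\langle v,v'\rangle\,\mathbb E\big[(\vartheta\cdot u)^2(\vartheta\cdot u')^2\cos\big(\sqrt{\ell/n}\;\vartheta\cdot(y-y')\big)\big].$$
So its $L^2$ increments equal those of $v(\vartheta\cdot u)^2\exp(i\sqrt{\ell/n}\,\vartheta\cdot y)$. These are at most
$$C\big(\|v-v'\|+\|u-u'\|+\sqrt{\ell/n}\,\|y-y'\|\big).$$
The Sudakov–Fernique inequality, applied against a process linear in $(y,u,v)$, gives $\mathbb E\sup W\le C\sqrt{n\ell}$. Hence
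$$\mathbb E\big[\Lambda\sup\partial_u^2\langle v,\xi(y)\rangle\big]\le C\ell^3/\sqrt n\le1/100$$
for large $C_3$. With probability at least $0.99$, the function $\|y\|^2/2+\Lambda\langle v,z-\xi(y)\rangle$ is therefore convex on $\{\|y\|\le2\sqrt n\}\times\mathbb R^\ell$ for every unit $v$. Its supremum over $v$ is the negative log-density of $\widetilde Q$, up to a constant.

*Step 2: the mass of $S$ and the moments.* Gebelein's inequality states that $|\mathrm{Cov}(F_1(\gamma),F_2(\gamma'))|\le|\rho|\,\|F_1\|_2\|F_2\|_2$ for jointly Gaussian standard vectors $\gamma,\gamma'$ with cross-covariance $\rho I$. Apply it given $Y,Y'$, and then use Cauchy–Schwarz and (15). For $\gamma\sim N(0,I_\ell)$ independent of $Y$, this gives
$$\mathrm{Var}_\xi\big(\mathbb E_YF(Y,\xi(Y))\big)\le\big(\mathbb EK(Y,Y')^2\big)^{1/2}\,\mathbb EF(Y,\gamma)^2\le2e^{-\ell/2}\,\mathbb EF(Y,\gamma)^2.\tag{16}$$

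Let $q=\Pr(N(0,1)\ge R+4/R)$. Standard Gaussian tail estimates give $c/U\le q\le1/U$. Apply (16) and Chebyshev's inequality to $\mathbf 1\{\gamma_1\ge R+4\varrho\}$ and to all the functions $\gamma_i$, $\gamma_i\gamma_{i'}$ and $y_k\gamma_i$. With probability at least $0.99$, both of the following hold.

- We have $\Pr_Y(\xi_1(Y)\ge R+4\varrho)\ge q/2$. Since $\mathbb E\|Z\|=\varrho/2$, Markov's inequality then gives $\widetilde Q(S)\ge q/4$.
- The mean and covariance of $\widetilde Q$ are within $Cne^{-\ell/8}$ of $0$ and $\Sigma_0$, in Euclidean and operator norm. Here $\Sigma_0$ is the covariance of $(Y,\gamma+Z)$, a nonrandom diagonal matrix with diagonal entries in $[1/2,2]$.

Call $\xi$ *good* if the conclusions of Steps 1 and 2 hold.

*Step 3: $S$ is hard to find.* In this step $\xi$ is not conditioned to be good, and the examples come from $\widetilde Q$. Reveal all of $Y_i,\xi(Y_i),Z_i$, $i\le U$, to the procedure. Except with probability $1/100+U^2e^{-n/16}$, the points $Y_i$ are at pairwise distance at least $\sqrt n$ and every $|\xi_1(Y_i)|\le R$. Condition on such data and on the procedure's randomness, and fix a listed point $(y,z)$.

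The conditional law of $\xi(y)$ is $N(\bar\xi,\sigma^2I_\ell)$ for some $\sigma\ge0$, where
$$\bar\xi=\sum_i a_i\,\xi(Y_i),\qquad a=\mathbf K^{-1}\mathbf k,\qquad \mathbf K_{ii'}=K(Y_i,Y_{i'}),\qquad \mathbf k_i=K(y,Y_i).$$
At most one $Y_i$ is at distance less than $\sqrt n/2$ from $y$, so $\|\mathbf k\|_1\le1+Ue^{-\ell/8}$. The off-diagonal entries of $\mathbf K$ are at most $e^{-\ell/2}$. Hence
$$\|a\|_1\le\frac{1+Ue^{-\ell/8}}{1-Ue^{-\ell/2}}\le1+\frac1\ell\le1+\varrho^2,$$
and so $\bar\xi_1\le R+\varrho$.

Membership $(y,z)\in S$ requires $z_1\ge R+3\varrho$, and thus $\|z-\bar\xi\|\ge2\varrho$. It also requires $\|\xi(y)-z\|\le\varrho$. So $\xi(y)-\bar\xi$ must be nonzero and make an angle of at most $\pi/6$ with $z-\bar\xi$.

This is impossible if $\sigma=0$. Otherwise the direction of $\xi(y)-\bar\xi$ is uniform on the sphere, whatever the value of $\sigma$. The spherical cap bound then gives probability at most $e^{-3\ell/8}$. In total, the procedure hits $S$ with probability at most
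$$1/100+U^2e^{-n/16}+Te^{-3\ell/8}\le1/50.$$

*Step 4: exact isotropy.* Apply the nonrandom map $\Sigma_0^{-1/2}$ to both $\widetilde Q$ and $S$. This does not affect Step 3. For good $\xi$, the density of $\widetilde Q$ now has the form $\det(A)f(Ax+p_0)$. Here $f$ is the density of an isotropic log-concave distribution $Q$, and
$$\|A-I\|,\ \|p_0\|\le\varepsilon:=Cne^{-\ell/8}.$$

Put $\lambda=18\sqrt\varepsilon$. If $\|x\|\le\varepsilon^{-1/2}$, then $A(1-\lambda)x+p_0$ is within $\lambda/9$ of $(1-\lambda)x$. By (4), the densities of both $Q$ and $\widetilde Q$ at $(1-\lambda)x$ are at least $e^{-C\lambda m}f(x)$. Integrate over these $x$, and use $Q(\|x\|>\varepsilon^{-1/2})\le m\varepsilon$. This gives
$$\mathrm{TV}(Q,\widetilde Q)\le1-(1-\lambda)^me^{-C\lambda m}(1-m\varepsilon)\le Cm\sqrt\varepsilon\le q/100.$$

Finally, draw $\xi$ conditioned on being good, and return $(Q,S)$. Then $Q(S)\ge q/5\ge c/U$. Conditioning multiplies the probability in Step 3 by at most $1/0.98$. Replacing the $U$ draws from $\widetilde Q$ by draws from $Q$ adds at most $Uq/100\le1/100$. The total is less than $1/10$. ∎

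## Appendix C. Proofs of some technical propositions

**Proof of Proposition 1.** Use the uniform distribution on the cube, $G\equiv\pm h$ and $t=c_0h^{1/\kappa}$. Give the learner the labels of all $U$ examples. The KL divergence between the two labeled samples is at most $3Uh^2P(\Delta)\le CUh^{(1+\alpha)/\alpha}$. Take $h=cU^{-\alpha/(1+\alpha)}$ and apply (10). ∎

**Proposition 2.** *Under an isotropic log-concave distribution, (3) implies (2) with $\mu$ replaced by $\mu(Cd^{3/2})^{-\kappa}$.*

**Proof.** Choose coordinates with $w^*=e_1$, and let $u\le1/\sqrt d$. If $|\pi/2-\theta(x,w^*)|<u$, then $|x_1|<u\sqrt d\,|x_i|$ for some $i\ge2$. For each $i$, this set lies in the disagreement region of the two classifiers proportional to $e_1\pm u\sqrt d\,e_i$. By (F3), the union of these sets has probability at most $Cd^{3/2}u$. The same bound is trivial for larger $u$. Rescaling $u$ gives the claim. ∎
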